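# Hit-and-Run Algorithms with Prescribed Directions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Hit-and-Run algorithm samples a distribution $\pi$ on $\mathbf R^d$ by repeatedly drawing from its conditional distribution on a line through the current point. Bélisle, Romeijn and Smith proved convergence in total variation when the directions of the lines are independent with a common distribution $\nu$. We treat deterministic and dependent directions, chosen without reference to the iteration points.

Suppose that the algorithm is well defined and that the support of $\nu$ connects the target, as is the case under their hypotheses. Suppose also that the directions fall into consecutive blocks, of lengths $L_k$, whose empirical distributions tend to $\nu$. We show that the algorithm converges in total variation from every starting point if $\sum 1/L_k=\infty$. This is one case of a limit theorem that also contains theirs. The condition is exact in every dimension $d\ge2$: if $\sum 1/L_k<\infty$, some such sequence fails, for every $\nu$ and every regular target. Regular means that the density is bounded, has bounded variation, and is locally bounded away from zero on a bounded open set, outside which it vanishes.

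For a regular target on a connected plane region we characterize the successful sequences. Convergence holds for every starting time and initial distribution if and only if the angles $\alpha_n$ between successive lines satisfy $\sum\alpha_n^2=\infty$. By contrast, for the uniform distribution on a cube of dimension at least three, it holds along some sequence with $\sum\alpha_n^p<\infty$ for all $p>1$.

*Key words and phrases.* Hit-and-Run, deterministic directions, total variation, products of projections, equidistribution.

## 1. Introduction

Fix $d\ge 2$ and a probability measure $\pi$ on $\mathbf R^d$ with a Borel density $f$. Write $S=\{f>0\}$, and write $\partial D$ for the set of unit vectors. Our standing assumption is that $\pi$ can be conditioned on each line meeting $S$:

$$0<\int_{\mathbf R} f(x+\lambda\theta)\,d\lambda<\infty\qquad\forall x\in S,\ \forall\theta\in\partial D. \tag{1}$$

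This holds, for example, if $S$ is bounded and open and $f$ is bounded. Given $\theta_1,\theta_2,\ldots\in\partial D$, the *Hit-and-Run algorithm with directions* $(\theta_n)$ is the following procedure.

**Step 0.** Draw $X_0$ from an initial distribution on $S$, and put $n=1$.

**Step 1.** Draw $\lambda_n\in\mathbf R$ from the density proportional to $\lambda\mapsto f(X_{n-1}+\lambda\theta_n)$.

**Step 2.** Put $X_n=X_{n-1}+\lambda_n\theta_n$, increase $n$ by one, and return to Step 1.

Random directions $(\Theta_n)$ are allowed. In that case the whole sequence is generated first, independently of $X_0$, and the procedure is run with the realized values.

For uniform targets, convergence was established by Smith [1984] with independent uniform directions, and by Berbee et al. [1987] with independent coordinate directions. Bélisle, Romeijn and Smith [1993] allowed independent directions with any common distribution $\nu$. Their main theorem (Theorem 5 of the technical report) gives convergence in total variation from every initial distribution under three hypotheses:

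- $S$ is bounded and open;
- $f$ is bounded and almost everywhere continuous;
- $\mathrm{Supp}(\nu)$ spans $\mathbf R^d$, and the chain can pass from any component of $S$ to any other.

Bélisle, Boneh and Caron [1998] studied a wider class of Hit-and-Run Markov chains. Rates on convex bodies were obtained by Lovász [1999] and, recently, by Kook and Vempala [2026]. In these works each direction is drawn afresh at random. This is also true of the variant with finitely many directions studied by Collins et al. [2013].

Prescribed orders have been studied for a finite list of possible updates. Geman and Geman [1984] treated the Gibbs sampler on a finite state space, and Gaitonde and Mossel [2024] transfer a spectral gap from the random order to prescribed orders. Products of finitely many orthogonal projections always converge weakly (Amemiya and Ando [1965]), but not always in norm (Kopecká and Paszkiewicz [2017]). Sakai [1995] and Melo, da Cruz Neto and de Brito [2022] give conditions on the order that ensure norm convergence. In our setting no direction need ever be repeated, and there need be no spectral gap.

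We extend the theorem of Bélisle, Romeijn and Smith as follows.

a) Independence is replaced by a recurrence condition, which covers deterministic and dependent sequences (Theorem 1). On connected regions a second condition allows the directions to degenerate (Theorem 2).

b) The recurrence rate required in Theorem 1 is optimal for every $\nu$ and every regular target (Theorem 3).

c) For regular targets on connected plane regions we find a necessary and sufficient condition on the sequence (Theorem 4). It ceases to be necessary in higher dimensions (Theorem 5).

Several ingredients are borrowed. The view of a Hit-and-Run step as a projection is standard; see Rudolf and Ullrich [2013]. Divergence of $\sum1/L_k$ is the quasi-cyclic condition of coordinate relaxation (Tseng and Bertsekas [1987]). Bounding the displacement by the loss of squared norm is a usual device for products of projections, used for instance by Gaitonde and Mossel. It is classical that slowly turning projections lose little norm, and square summable angles play a related role for Steiner symmetrization (Bianchi et al. [2012]). The use of the divergence equation in Theorem 2 follows Kook and Vempala.

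Section 2 restates convergence in terms of projections. Section 3 proves a compactness property of nearly invariant functions, from which Section 4 derives the main theorem. Section 5 analyzes slowly turning directions and proves Theorems 3–5. Section 6 contains closing remarks.

## 2. Hit-and-Run kernels and products of projections

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\pi)$ and $L^1(\pi)$, and $\pi(g)=\int g\,d\pi$. One step in direction $\theta$ has the Markov operator

$$P_\theta g(x)=\frac{\int (fg)(x+\lambda\theta)\,d\lambda}{\int f(x+\lambda\theta)\,d\lambda}.$$

We set $P_\theta g=0$ on lines that miss $S$. Then $P_\theta g$ is constant on every line parallel to $\theta$.

By Fubini's theorem, $P_\theta$ is conditional expectation under $\pi$ given the projection of $x$ on $\theta^\perp$. It is therefore an orthogonal projection of $L^2(\pi)$ and a contraction of $L^1(\pi)$ and $L^\infty(\pi)$. By self-adjointness, if $X_{n-1}$ has density $g$ with respect to $\pi$, then $X_n$ has density $P_{\theta_n}g$.

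**DEFINITION 1.** *A deterministic sequence $(\theta_n)$ is* mixing *for $\pi$ if, for every $m\ge0$ and every initial distribution on $S$, the algorithm with directions $\theta_{m+1},\theta_{m+2},\ldots$ converges to $\pi$ in total variation.*

Given $m\geq 0$ and a Borel function $g$ with $|g|\le1$, we use the notation

$$g_m=g,\qquad g_n=P_{\theta_n}g_{n-1}\quad(n>m). \tag{2}$$

Then $|g_n|\le1$, $\pi(g_n)=\pi(g)$, and $\|g_n-\pi(g)\|$ is nonincreasing.

A *block* is a nonempty finite interval $I$ of positive integers. Its length is $|I|$, and $I^-=\min I-1$. If $I^-\ge m$, put $e(I)=\sum_{n\in I}\|g_n-g_{n-1}\|^2$. Since $\|g_n-g_{n-1}\|^2=\|g_{n-1}\|^2-\|g_n\|^2$,

$$\sum_k e(I_k)\le1\qquad\text{for disjoint blocks } I_k. \tag{3}$$

**PROPOSITION 1.**

(a) *If $\theta_1,\ldots,\theta_n$ span $\mathbf R^d$, then for every initial distribution on $S$ the law of $X_n$ is absolutely continuous with respect to $\pi$.*

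(b) *The sequence $(\theta_n)$ is mixing if and only if $\|g_n-\pi(g)\|\to0$ for all $m$ and $g$ in (2). It suffices to check a countable $L^2(\pi)$-dense family of such $g$.*

PROOF: Given $X_0=x$, the vector $(\lambda_1,\ldots,\lambda_n)$ has a Lebesgue density. The linear map sending it to $\sum\lambda_j\theta_j$ is onto, so $X_n$ has a Lebesgue density. Since $X_n\in S$ almost surely, (a) follows.

If the sequence is mixing, start from the density proportional to $2+g$. This gives $g_n\to\pi(g)$ in $L^1(\pi)$, and hence in $L^2(\pi)$ by boundedness.

Conversely, convergence for a dense family extends by contraction to $L^1(\pi)$-convergence for all $g\in L^1(\pi)$. Every tail of the sequence then spans $\mathbf R^d$, since a tail orthogonal to $w\ne0$ would fix the nonconstant function $\tanh(w\cdot x)$. By (a), the law of the iteration point has a density with respect to $\pi$ after finitely many steps. This density then converges to $1$ in $L^1(\pi)$. ∎

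## 3. Connecting sets and nearly invariant functions

**DEFINITION 2.** *A set $\Gamma\subset\partial D$ is* connecting *for $\pi$ if every bounded $g$ satisfying $P_\theta g=g$ in $L^2(\pi)$ for all $\theta\in\Gamma$ is $\pi$-almost everywhere constant.*

A connecting set spans $\mathbf R^d$, by the argument just given. No sequence contained in a nonconnecting set is mixing.

**PROPOSITION 2.** *Suppose that $S$ is open and that $\Gamma$ spans $\mathbf R^d$. Suppose that any two components of $S$ are linked by a finite chain of components, successive members of which meet a common line with direction in $\Gamma$. Then $\Gamma$ is connecting. In particular, $\mathrm{Supp}(\nu)$ is connecting under the hypotheses of Bélisle, Romeijn and Smith.*

PROOF: Let $P_\theta g=g$ for all $\theta\in\Gamma$. On $S$ the distributional derivatives of $g$ vanish in $d$ independent directions. So $g$ is almost everywhere constant on each component.

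Suppose that $x$ and $x+\lambda\theta$ belong to $S$, with $\theta\in\Gamma$. Then $g(y)=g(y+\lambda\theta)$ for almost every $y$ near $x$. Hence the constants on the two components agree, and $g$ is constant.

Finally, if the chain with direction distribution $\nu$ passes between two components with positive probability, it does so by steps with directions in $\mathrm{Supp}(\nu)$. ∎

The next proposition allows the directions to vary within open sets. This is what frees us from having to repeat them.

**PROPOSITION 3.** *Let $\Gamma$ be connecting and let $\epsilon>0$. There are $\delta>0$ and open sets $O_1,\ldots,O_r\subset\partial D$, each meeting $\Gamma$, such that for $|g|\le 1$,*

$$\max_{i\le r}\ \inf_{\theta\in O_i}\|g-P_\theta g\|\le\delta\quad\Longrightarrow\quad\|g-\pi(g)\|\le\epsilon .$$

PROOF: Choose a dense sequence $(\eta_i)$ in $\Gamma$ whose first $d$ terms form a basis. If the assertion fails, then for each $r$ there are a function $u_r$ and directions $\eta_{r,1},\ldots,\eta_{r,r}$ with

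$$|u_r|\le1,\qquad\|u_r-\pi(u_r)\|>\epsilon,\qquad|\eta_{r,i}-\eta_i|<1/r,\qquad\|u_r-P_{\eta_{r,i}}u_r\|<1/r .$$

We first extract a convergent subsequence. Let

$$\omega(s)=\sup_{|v|\le s}\int|f(x+v)-f(x)|\,dx,$$

which tends to $0$ with $s$. The function $P_{\eta_{r,i}}u_r$ is bounded by $1$ and invariant under translation along $\eta_{r,i}$. Comparing $u_r$ with it gives

$$\int|(fu_r)(x+t\eta_{r,i})-(fu_r)(x)|\,dx\le\omega(|t|)+2/r .$$

For large $r$, every $v\in\mathbf R^d$ equals $\sum_{i\le d}t_i\eta_{r,i}$ with $|t_i|\le C|v|$, where $C$ does not depend on $r$. Hence

$$\int|(fu_r)(x+v)-(fu_r)(x)|\,dx\le d\,\omega(C|v|)+2d/r .$$

Translation is also continuous in $L^1(\mathbf R^d)$ for each individual $fu_r$. So the left side tends to $0$ as $v\to0$, uniformly in $r$. Since $|fu_r|\le f$, the Kolmogorov–Riesz theorem shows that $(fu_r)$ is relatively compact in $L^1(\mathbf R^d)$. Along a subsequence, $u_r\to u$ in $L^1(\pi)$ and in $L^2(\pi)$. The limit satisfies $|u|\le1$ and $\|u-\pi(u)\|\ge\epsilon$.

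Now fix $i$ and $t$, and put $h_r=P_{\eta_{r,i}}u_r$. Then $h_r\to u$ in $L^1(\pi)$, and

$$(fh_r)(x+t\eta_{r,i})\,f(x)=(fh_r)(x)\,f(x+t\eta_{r,i}).$$

Each of the four factors converges in $L^1(\mathbf R^d)$, hence almost everywhere along a further subsequence. Therefore

$$(fu)(x+t\eta_i)\,f(x)=(fu)(x)\,f(x+t\eta_i)\qquad\text{for almost every }x.$$

Integrating in $t$, by Fubini's theorem, gives $P_{\eta_i}u=u$.

The same limiting argument, with $u_r$ replaced by $u$, shows that $\{\theta:P_\theta u=u\}$ is closed. This set therefore contains $\Gamma$, and $u$ is constant. This is a contradiction. ∎

## 4. The main limit theorem

Let $(\Theta_n)$ be any random sequence of directions, and let $\mathcal F_n=\sigma(\Theta_1,\ldots,\Theta_n)$. For a block $I$ and an open set $O\subset\partial D$, put

$$q(I,O)=\mathbf P\left[\Theta_n\in O\text{ for some }n\in I\mid\mathcal F_{I^-}\right].$$

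**DEFINITION 3.** *The sequence* scans *$\Gamma$ if, for every finite family of open sets $O_1,\ldots,O_r$ that each meet $\Gamma$, there are disjoint nonrandom blocks $I_k$ such that*

$$\sum_k\frac{\min_{i\le r}q(I_k,O_i)}{|I_k|}=\infty\qquad\text{almost surely.} \tag{4}$$

For a deterministic sequence, (4) asks for disjoint blocks, each visiting all the $O_i$, with $\sum1/|I_k|=\infty$. The blocks may depend on the family, and the remaining directions are unrestricted.

**THEOREM 1.** *Assume (1), and suppose that $(\Theta_n)$ scans a connecting set. Then almost every realization of $(\Theta_n)$ is mixing for $\pi$. In particular, for every initial distribution on $S$,*

$$\lim_{n\to\infty}\ \sup_B\left|\mathbf P[X_n\in B]-\pi(B)\right|=0,$$

*where $B$ ranges over the Borel sets.*

PROOF: Fix $m$ and $g$ as in (2), and fix $\epsilon>0$. Take $\delta,O_1,\ldots,O_r$ from Proposition 3, and blocks satisfying (4). After discarding finitely many blocks we may assume $I_k^-\ge m$. Put

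$$h_k=g_{I_k^-},\qquad \Delta_{k,i}=\inf_{\theta\in O_i}\|h_k-P_\theta h_k\|.$$

The number $\Delta_{k,i}$ is a Lipschitz function of $h_k\in L^2(\pi)$, so it is $\mathcal F_{I_k^-}$-measurable.

Suppose that $\Theta_n\in O_i$ for some $n\in I_k$. Since $g_n$ lies in the range of $P_{\Theta_n}$, the Cauchy–Schwarz inequality gives

$$\Delta_{k,i}^2\le\|h_k-g_n\|^2\le|I_k|\,e(I_k).$$

Consequently, for each $i$,

$$\mathbf E\left[e(I_k)\mid\mathcal F_{I_k^-}\right]\ge\frac{\Delta_{k,i}^2\,q(I_k,O_i)}{|I_k|}.$$

On the event $A_k=\{\|h_k-\pi(g)\|>\epsilon\}$, some $\Delta_{k,i}$ exceeds $\delta$. Summing over $k$ and using (3), we obtain

$$\delta^2\,\mathbf E\sum_k1_{A_k}\frac{\min_iq(I_k,O_i)}{|I_k|}\le1 .$$

By (4), almost surely some $A_k$ fails to occur. By monotonicity, $\lim_n\|g_n-\pi(g)\|\le\epsilon$ almost surely.

Apply this to all $m$, to a countable dense family of functions $g$, and to $\epsilon=1,1/2,1/3,\ldots$. Proposition 1 shows that almost every realization is mixing. The last assertion follows by conditioning on the directions and using bounded convergence. ∎

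We say that a deterministic sequence is *$\nu$-distributed in blocks of lengths* $(L_k)$ if, when it is cut into consecutive blocks of these lengths, the empirical distribution of the $k$th block converges weakly to $\nu$.

**COROLLARY 1.** *Assume (1), and let $\nu$ be a probability measure on $\partial D$ with connecting support. The conclusions of Theorem 1 hold in each of the following cases.*

(a) *The conditional law of $\Theta_n$ given $\mathcal F_{n-1}$ dominates $p_n\nu$, where $p_n\ge0$ and $\sum p_n=\infty$.*

(b) *The sequence $(\Theta_n)$ is stationary and ergodic, with marginal distribution $\nu$.*

(c) *The sequence is deterministic and $\nu$-distributed in blocks of lengths $(L_k)$, and $\sum1/L_k=\infty$.*

(d) *The sequence is deterministic, and for every open spherical cap $U$,*

$$\#\{n\le N:\theta_n\in U\}=N\nu(U)+O\big(\sqrt{N\log N}\big).$$

PROOF: An open set meeting $\mathrm{Supp}(\nu)$ has positive $\nu$-measure. For (a), take $I_k=\{k\}$.

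For (b), it is enough to consider families $O_1,\ldots,O_r$ from a countable base. By the ergodic theorem each $O_i$ is almost surely visited. So for some $N$, the first $N$ directions visit all of them with positive probability. By the ergodic theorem again, infinitely many disjoint blocks of length $N$ do so almost surely. Thus almost every realization, regarded as a deterministic sequence, scans $\mathrm{Supp}(\nu)$.

For (c), weak convergence implies that all but finitely many blocks visit each $O_i$.

For (d), choose a cap of positive measure inside each $O_i$, and cut the sequence at the times $N_k=\lceil Ck^2\log k\rceil$. The block lengths are asymptotic to $2Ck\log k$, whereas $\sqrt{N_k\log N_k}\sim\sqrt{2C}\,k\log k$. If $C$ is large, all late blocks visit every chosen cap. Finally, $\sum1/(k\log k)=\infty$. ∎

By Proposition 2, case (a) with $p_n=1$ contains the theorem of Bélisle, Romeijn and Smith. Their uniqueness statement follows by starting the chain from any stationary distribution.

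On a connected region, convergence is possible even when the directions approach a hyperplane. Define the *width* of a block by

$$\sigma(I)=\min_{|w|=1}\ \max_{n\in I}|w\cdot\theta_n| .$$

**THEOREM 2.** *Assume (1). Let $S$ be open and connected, and let $f$ be bounded away from zero on compact subsets of $S$. A deterministic sequence is mixing if there are disjoint blocks $I_k$ with*

$$\sum_k\frac{\sigma(I_k)^2}{|I_k|}=\infty .$$

PROOF: Fix $m$ and $g$ as in (2), and fix $\epsilon>0$. Choose a bounded connected Lipschitz domain $\Omega$ with $\overline\Omega\subset S$ and $\pi(\Omega)>1-\epsilon$.

We use the following classical fact (Girault and Raviart [1986], Chapter I, Section 2). There is $C_\Omega<\infty$ such that every $h\in L^2(\Omega)$ with integral zero equals $\operatorname{div}u$ for some $u\in H_0^1(\Omega)^d$ with $\int|\nabla u|^2\le C_\Omega\int h^2$.

Let $(\varphi_l)$ be an orthonormal basis of $H^1_0(\Omega)$ for the inner product $\int\nabla\varphi\cdot\nabla\varphi'$. For $h\in L^2(\Omega)$ put $w_l(h)=\int_\Omega h\nabla\varphi_l\,dx\in\mathbf R^d$. Then

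$$\Big(\sum_l|w_l(h)|^2\Big)^{1/2}=\sup\Big\{\int_\Omega h\operatorname{div}u\,dx:\ u\in H_0^1(\Omega)^d,\ \int_\Omega|\nabla u|^2dx\le1\Big\}.$$

Let $\bar h$ be the Lebesgue average of $h$ over $\Omega$. The quoted fact and the bound $|\operatorname{div}u|^2\le d|\nabla u|^2$ give

$$C_\Omega^{-1}\int_\Omega(h-\bar h)^2dx\le\sum_l|w_l(h)|^2\le d\int_\Omega h^2dx. \tag{5}$$

For $n>m$ the function $g_n$ is constant along $\theta_n$, so $\theta_n\cdot w_l(g_n)=0$. With $h_k=g_{I_k^-}$, it follows that

$$\sigma(I_k)\,|w_l(h_k)|\le\max_{n\in I_k}|\theta_n\cdot w_l(h_k-g_n)|\le\sum_{n\in I_k}|w_l(g_n-g_{n-1})| .$$

Square this, apply the Cauchy–Schwarz inequality, and sum over $l$. By (5),

$$\frac{\sigma(I_k)^2}{|I_k|}\int_\Omega(h_k-\bar h_k)^2dx\le\frac{d\,C_\Omega}{\inf_\Omega f}\,e(I_k).$$

By (3), the integral on the left tends to zero along a subsequence. The integrands are bounded by $4$, so the same is true with $\pi$ in place of Lebesgue measure. Hence

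$$\lim_n\|g_n-\pi(g)\|^2\le\liminf_k\|h_k-\bar h_k\|^2\le4\epsilon .$$

Since $\epsilon$ is arbitrary, Proposition 1 applies. ∎

## 5. Slowly turning directions

In this section all sequences are deterministic. We write $\varpi=3.14\ldots$ for the angle of a half-turn, and $\alpha_n\in[0,\varpi/2]$ for the angle between the lines $\mathbf R\theta_n$ and $\mathbf R\theta_{n+1}$.

**DEFINITION 4.** *The target $\pi$ is* regular *if $S$ is open, $f$ is bounded away from zero on compact subsets of $S$, and for some $M<\infty$,*

$$\operatorname{diam}S\le M,\qquad f\le M,\qquad\int|f(x+v)-f(x)|\,dx\le M|v|\quad\forall v\in\mathbf R^d .$$

The last condition says that $f$ has bounded variation. Regular targets satisfy (1). They include the uniform distribution on any bounded open set of finite perimeter, and in particular on any bounded open convex set.

Fix $a\in\partial D$, and let $p(y)=\int f(y+\lambda a)\,d\lambda$ be the marginal density on $a^\perp$. We regard functions on $a^\perp$ as functions on $\mathbf R^d$ that are constant along $a$. For a regular target there is a nonempty open convex set $B\subset a^\perp$ with $\inf_Bp>0$; the projection of a sufficiently small ball in $S$ will do. For a unit vector $b\perp a$, let $R_b:B\to B$ reflect each chord of $B$ parallel to $b$ about its midpoint.

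The next proposition shows that a function can be carried along with a turning direction, at a cost quadratic in the angle.

**PROPOSITION 4.** *Let $\pi$ be regular, let $B$ be as above, and let $\psi\in C_c^2(B)$. There is $C<\infty$ with the following property. For every unit vector $b\perp a$, with $\theta(t)=a\cos t+b\sin t$, there are bounded functions $\psi_t$, $t\in\mathbf R$, such that $\psi_0=\psi$, all $\psi_t$ have the same distribution under $\pi$, and*

$$\left\|P_{\theta(t_N)}\cdots P_{\theta(t_1)}\psi_{t_0}-\psi_{t_N}\right\|_1\le C\sum_{n=1}^N(t_n-t_{n-1})^2 \tag{6}$$

*for all real $t_0,\ldots,t_N$. If $p$ is the uniform density on $B$, then $\psi_\varpi=\psi\circ R_b$.*

PROOF: Let $V=\operatorname{span}(a,b)$, and let $z$ be the projection of $x$ on $V^\perp$. Using area measure on $V$, define

$$F_t(x)=\int_{\{v\in V:\ v\cdot\theta'(t)\le0\}}f(x+v)\,dv,\qquad \mu(z)=\int_Vf(z+v)\,dv .$$

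Thus $F_t(x)$ is the mass of the slice $z+V$ lying on one side of the line $x+\mathbf R\theta(t)$. It is constant along $\theta(t)$. By the probability integral transform in each slice, the law of $(z,F_t)$ under $\pi$ is Lebesgue measure on $\{(z,u):0<u<\mu(z)\}$, for every $t$.

*The increments of $F_t$.* Polar coordinates in $V$ give

$$F_s-F_t=\int_t^sA_\tau\,d\tau,\qquad A_\tau(x)=\int_{\mathbf R}\lambda f(x+\lambda\theta(\tau))\,d\lambda .$$

For $x\in S$ only $|\lambda|\le M$ contributes. Definition 4 therefore gives $|A_\tau|\le M^3$ on $S$ and $\|A_\tau-A_t\|_1\le M^5|\tau-t|$. Moreover $P_{\theta(t)}A_t=0$, because by antisymmetry

$$\iint(\lambda-\lambda')\,f(x+\lambda\theta(t))\,f(x+\lambda'\theta(t))\,d\lambda\,d\lambda'=0 .$$

It follows that

$$|F_s-F_t|\le M^3|s-t|\ \text{ on }S,\qquad\|P_{\theta(t)}(F_s-F_t)\|_1\le M^5(s-t)^2 . \tag{7}$$

*The functions $\psi_t$.* Use coordinates $(z,y)$ for the point $z+yb\in a^\perp$. Then $F_0=G_z(y)$, where $G_z(y)=\int_{-\infty}^yp(z,y')\,dy'$. Put $c=\inf_Bp$.

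The function $G_z$ is nondecreasing. It is bi-Lipschitz on the open interval $J_z=\{y:(z,y)\in B\}$, since $c\le p\le M^2$ there. Define

$$\Phi_z(u)=\psi(z,G_z^{-1}(u))\quad\text{for }u\in G_z(J_z),\qquad\Phi_z(u)=0\quad\text{otherwise},$$

and put $\psi_t=\Phi_z(F_t)$. Then $\psi_0=\psi$, and the distribution of $\psi_t$ does not depend on $t$. Since $F_\varpi=\mu(z)-F_0$, we have $\psi_\varpi=\psi\circ R_b$ when $p$ is uniform on $B$.

The function $\Phi_z$ is Lipschitz and is compactly supported in $G_z(J_z)$. On that interval, $\Phi_z'=(\partial_y\psi/p)\circ G_z^{-1}$ almost everywhere. Hence $|\Phi_z'|\le C_0:=\sup|\nabla\psi|/c$.

The marginal $p$ inherits the translation bound of Definition 4. So the essential variation of $p(z,\cdot)$ has integral at most $M$ over $z$. Variation is unchanged by a monotone bi-Lipschitz change of variable, and therefore

$$\int\operatorname{Var}(\Phi_z')\,dz\le C_1:=\frac1c\int_B|\nabla^2\psi|+\frac{M}{c^2}\sup|\nabla\psi| ,$$

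where $\operatorname{Var}$ denotes essential variation. In particular,

$$\iint|\Phi_z'(u+v)-\Phi_z'(u)|\,du\,dz\le C_1|v|\qquad\forall v\in\mathbf R. \tag{8}$$

Neither $C_0$ nor $C_1$ depends on $b$.

*One step.* Write $\psi_s=\psi_t+\Phi_z'(F_t)(F_s-F_t)+\rho$, and put $\delta=M^3|s-t|$. By (7),

$$|\rho|\le\int_{-\delta}^{\delta}|\Phi_z'(F_t+v)-\Phi_z'(F_t)|\,dv .$$

The law of $(z,F_t)$ is dominated by Lebesgue measure, so (8) gives $\|\rho\|_1\le C_1\delta^2$. Both $\psi_t$ and $\Phi_z'(F_t)$ are constant along $\theta(t)$. Applying $P_{\theta(t)}$ and using (7) again, we get

$$\|P_{\theta(t)}\psi_s-\psi_t\|_1\le(C_0M^5+C_1M^6)(s-t)^2 .$$

Since the operators contract $L^1(\pi)$, these errors add up to (6). ∎

**THEOREM 3.** *Let $\pi$ be regular, let $\nu$ be a probability measure on $\partial D$, and let $(L_k)$ be positive integers.*

(a) *If $\sum1/L_k=\infty$ and $\mathrm{Supp}(\nu)$ is connecting, then every sequence that is $\nu$-distributed in blocks of lengths $(L_k)$ is mixing.*

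(b) *If $\sum1/L_k<\infty$, then for some sequence that is $\nu$-distributed in blocks of lengths $(L_k)$, and some initial distribution with a bounded density, the law of $X_n$ does not converge to $\pi$ in total variation.*

PROOF: Part (a) is Corollary 1(c). For (b), take $\psi\ge0$ in Proposition 4 with $\pi(\psi)=1$, and start from the distribution $\psi\,d\pi$. Since $\psi$ vanishes on an open part of $B$, we have $\kappa=\|\psi-1\|_1>0$.

Choose directions $\eta_1,\eta_2,\ldots$ whose empirical distributions converge weakly to $\nu$. Choose positive integers $r_k\to\infty$ so slowly that $\sum r_k^3/L_k<\infty$. Then choose $k_0$ such that $r_k\ge3$ and $r_k^3\le L_k$ for $k\ge k_0$, and

$$40\,C\sum_{k\ge k_0}r_k^3/L_k\le\kappa/2 .$$

Fill the blocks before $k_0$ with the direction $a$, which fixes $\psi$.

For $k\ge k_0$ put $N_k=\lfloor L_k/r_k^2\rfloor$. The $k$th block consists of one excursion to each of $\eta_1,\ldots,\eta_{r_k}$. The excursion to $\eta_i$ has three parts:

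- $N_k$ equal steps from $a$ to $\eta_i$ along a great circle arc of length at most $\varpi$;
- $\lfloor L_k/r_k\rfloor-2N_k\ge0$ repetitions of $\eta_i$;
- $N_k$ equal steps back to $a$ along the same arc.

The remaining places in the block are filled with $a$.

The repetitions of each $\eta_i$ occupy a fraction at least $(1-r_k/L_k-2/r_k)/r_k$ of the block. Hence the empirical distributions of the blocks converge to $\nu$.

Let $W$ be the product of the operators in one excursion. By (6), with initial and final parameter $0$,

$$\|W\psi-\psi\|_1\le2C\varpi^2/N_k\le40\,C r_k^2/L_k .$$

These errors add, by contraction. At the end of every block the density of $X_n$ is therefore within $\kappa/2$ of $\psi$ in $L^1(\pi)$, and so at distance at least $\kappa/2$ from $1$. ∎

Taking $L_k=k^2$ shows that equidistribution of the directions does not by itself imply convergence.

**THEOREM 4.** *Let $d=2$, let $\pi$ be regular, and let $S$ be connected. A sequence of directions is mixing if and only if $\sum\alpha_n^2=\infty$.*

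PROOF: The block $\{n,n+1\}$ has width $\sin(\alpha_n/2)$. If $\sum\alpha_n^2=\infty$, the sum diverges over the even or over the odd indices, and Theorem 2 applies.

Suppose that $\sum\alpha_n^2<\infty$. Take a nonzero $\psi$ with $|\psi|\le1$ in Proposition 4, and put $\kappa=\|\psi-\pi(\psi)\|_1>0$. Choose real numbers $t_n$ with $\theta_n=\pm\theta(t_n)$ and $|t_{n+1}-t_n|=\alpha_n$. Choose $m$ with $C\sum_{n\ge m}\alpha_n^2\le\kappa/2$, and take $g=\psi_{t_m}$ in (2).

By (6), $\|g_n-\psi_{t_n}\|_1\le\kappa/2$ for all $n\ge m$. On the other hand $\|\psi_{t_n}-\pi(g)\|_1=\kappa$, since the $\psi_t$ have a common distribution. Thus $g_n$ does not tend to $\pi(g)$. ∎

For example, let $0<\gamma<1$. For these targets, the directions with polar angles $n^\gamma$ are mixing exactly when $\gamma\ge1/2$. Those with polar angles $(-1)^nn^{-\gamma}$ are mixing exactly when $\gamma\le1/2$, although they converge to a single direction.

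In higher dimensions, slow half-turns in different planes can be composed, and together they can stir the distribution. We prove this for the cube. From now on $S=(-1,1)^d$ with $d\ge3$, $\pi$ is uniform, $a=e_d$, and $B=(-1,1)^{d-1}$.

Let $H$ be the space of mean zero functions in $L^2(B)$. Each $R_b$ is a measure preserving involution. Let $\mathcal G$ be the group of orthogonal operators on $H$ generated by the maps $v\mapsto v\circ R_b$.

**PROPOSITION 5.** *For every $v\in H$ there are $T_k\in\mathcal G$ such that $T_kv\to0$ weakly.*

PROOF: We first show that every finite dimensional $\mathcal G$-invariant subspace $E\subset H$ is zero. Fix distinct $i,j\le d-1$, and let $b_t$ be the unit vector along $e_i+te_j$. For $x$ in a compact subset of $B$ and small $t$, the chord through $x$ parallel to $b_t$ ends on the faces $x_i=\pm1$. Its reflection sends $x$ to $x-2x_i(e_i+te_j)$. Hence, on compact subsets and for small $t$,

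$$R_{b_t}(R_{e_i}x)=x+2tx_ie_j .$$

Let $U_tu=u\circ R_{b_t}\circ R_{e_i}$. As $t\to0$, the quotient $(U_tu-u)/2t$ tends to $x_i\partial_ju$ in the sense of distributions on $B$.

A finite dimensional space of distributions is closed, and convergence in it is norm convergence. Thus $Y=x_i\partial_j$ maps $E$ into itself. It is skew-symmetric on $E$, because the $U_t$ are orthogonal and $U_0$ is the identity. Likewise $Y'=x_j\partial_i$ maps $E$ into itself.

The commutator $Z=[Y,Y']=x_i\partial_i-x_j\partial_j$ satisfies $[Z,Y]=2Y$. Taking traces on $E$,

$$2\operatorname{tr}(Y^2)=\operatorname{tr}([Z,Y]Y)=0 .$$

Since $Y$ is skew-symmetric, $Y=0$ on $E$. So for $u\in E$ the function $x_iu$ does not depend on $x_j$, and neither does $u$. Because $d-1\ge2$, this applies to every $j$. Hence $u$ is constant, and $E=\{0\}$.

The rest is the standard argument for weak mixing of group representations (see Bergelson and Rosenblatt [1988]). Given $v_1,\ldots,v_r\in H$, let $K=\sum_i v_i\otimes v_i$. In the Hilbert–Schmidt inner product,

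$$\langle TKT^*,K\rangle=\sum_{i,j}\langle Tv_i,v_j\rangle^2 .$$

Suppose that this is bounded away from zero for $T\in\mathcal G$. Then the element of least norm in the closed convex hull of $\{TKT^*:T\in\mathcal G\}$ is nonzero. It is compact and self-adjoint, and by uniqueness it commutes with $\mathcal G$. Its eigenspace for a nonzero eigenvalue contradicts the first part of the proof.

The infimum over $\mathcal G$ is therefore zero. To finish, take $v_1=v$, take $v_2,v_3,\ldots$ dense in $H$, and let $r\to\infty$. ∎

**THEOREM 5.** *For the uniform distribution on $(-1,1)^d$, $d\ge3$, there is a mixing sequence such that $\sum\alpha_n^p<\infty$ for every $p>1$.*

PROOF: Fix $|g|\le1$, $p>1$ and $\epsilon>0$. We first construct a finite list of directions, beginning and ending with $a$, such that $\sum\alpha_n^p\le\epsilon$ along the list and the product $W$ of its operators satisfies $\|Wg-\pi(g)\|\le\epsilon$.

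Choose a basis $\eta_1,\ldots,\eta_d$ of unit vectors so close to $a$ that $\sum\alpha_n^p\le\epsilon/2$ along $a,\eta_1,\ldots,\eta_d,a$. Put $Q=P_{\eta_d}\cdots P_{\eta_1}$. By Proposition 1(a), for each $x\in S$ the functional $u\mapsto Qu(x)$ is integration against a function in $L^1(\pi)$.

Let $v=P_ag-\pi(g)\in H$, and take $T_k$ from Proposition 5. The functions $T_kv$ are uniformly bounded and tend weakly to zero. So $QT_kv\to0$ pointwise, and hence in $L^2(\pi)$. Fix $T\in\mathcal G$ with $\|QTv\|\le\epsilon/2$.

Now consider a half-turn from $a$ through $b$ to $-a$, made in $N$ equal steps. By Proposition 4, its product of operators sends each $\psi\in C_c^2(B)$ to within $O(1/N)$ of $\psi\circ R_b$ in $L^1(\pi)$. By boundedness, density and contraction, these products converge strongly on $L^2(B)$ to the map $u\mapsto u\circ R_b$. The half-turn contributes $N(\varpi/N)^p$ to $\sum\alpha_n^p$, and this tends to zero.

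The operator $T$ is a finite product of such maps. Hence finitely many sufficiently slow half-turns carry $v$ to within $\epsilon/2$ of $Tv$, and contribute at most $\epsilon/2$ to $\sum\alpha_n^p$. The required list consists of $a$, these half-turns, and $\eta_1,\ldots,\eta_d,a$.

Finally, enumerate the pairs $(m,g)$, with $g$ in a countable dense family, so that each pair occurs infinitely often and the $j$th pair has $m<j$. At stage $j$, let $n\ge j-1$ be the number of directions already chosen, and form $g_n$ from the $j$th pair as in (2). Append the list constructed above for $g_n$, with $p=1+1/j$ and $\epsilon=2^{-j}$.

By monotonicity and Proposition 1, the resulting sequence is mixing. All its angles are at most $1$. So for any $p>1$, every sufficiently late stage $j$ contributes at most $2^{-j}$ to $\sum\alpha_n^p$. ∎

**REMARK.** Theorem 5 fails for $p=1$, and it fails for the ball. To see this, take a unit vector $w_m\perp\theta_m$, and let $w_{n+1}$ be the orthogonal projection of $w_n$ on $\theta_{n+1}^\perp$. Then $|w_{n+1}-w_n|\le\alpha_n$ and $|w_{n+1}|\ge|w_n|\cos\alpha_n$. Start the recursion (2) from $g(x)=w_m\cdot x$.

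On any bounded region, contraction gives $\|g_n-g\|=O\big(\sum_{j\ge m}\alpha_j\big)$, while $\|g-\pi(g)\|$ is bounded below uniformly in $m$. Thus $\sum\alpha_n<\infty$ rules out mixing. For the uniform distribution on a centered ball, $g_n(x)=w_n\cdot x$ exactly. There $\sum\alpha_n^2<\infty$ already rules out mixing.

## 6. Conclusion

Hit-and-Run does not need random directions in order to converge. It is enough that they return near a connecting set at the rate in Definition 3. This justifies stationary ergodic direction generators and deterministic sequences of low discrepancy, whenever their limiting distribution has connecting support. For regular targets, Theorem 3 shows that the rate cannot be weakened.

For regular targets on connected plane regions, whether a sequence is mixing does not depend on the target. In dimension three and higher it does, since the cube and the ball already behave differently. We have not characterized the mixing sequences of a given target in those dimensions. We also do not know which convex bodies share the property of the cube in Theorem 5.
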